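# Sudocodes – A Short Proof of the Measurement Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sudocodes, due to Sarvotham, Baron, and Baraniuk, measure a $K$-sparse signal $x\in\mathbb{R}^N$ by summing independent random sets of $L$ coefficients. Their main theorem states that $M=O(K\log(1/\epsilon))$ sums let the first decoding phase recover all but a fraction $\epsilon$ of the coefficients. We prove this theorem with two union bounds, under the original assumption that the non-zero coefficients have distinct subset sums. For any such fixed signal with $1\le K<N$, for $L=\lceil N/(2K)\rceil$, and for even $M$, the expected number of unresolved coefficients is at most $2Ne^{-M/(8K)}$. The proof uses no Poisson approximation and no limit. It also covers the range $K=o(\sqrt N)$, where the original argument needs an additional step.**

## I. Introduction

This paper gives a short proof of the main theorem on *sudocodes* [1]. Let $x\in\mathbb{R}^N$ have $K$ non-zero coefficients with distinct subset sums. A sudocode transmits $y=\Phi x$, where each of the $M$ rows of $\Phi$ is the indicator of a random set of $L$ indices. The decoder finds zero coefficients from measurements that vanish, and non-zero coefficients from measurements that agree. Theorem 1 of [1] states that, with $L$ of order $N/K$, these rules recover $N(1-\epsilon)$ coefficients from $O(K\log(1/\epsilon))$ measurements.

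The proof in [1] makes four Poisson approximations. It also treats a non-zero coefficient as recovered once two rows contain it and no other non-zero coefficient. The decoder needs more than this: the two index sets must meet in a *single* index. Two such rows do so with probability at most $\exp(-(L-1)^2/(N-K))$, which tends to zero when $K=o(\sqrt N)$. In that range, a proof must show that other measurements remove the overlap.

Our proof replaces both the approximations and the study of overlaps with one observation. Split the measurements into two halves, for the analysis only. A non-zero coefficient is recovered if it is the only one in some row of the second half, and the first half has covered all $L$ indices of that row (in a sense defined below). The halves are independent, so a union bound over the row costs a factor of $L$. We can afford this because only $K$ coefficients pay it, and $KL\le N$. Table I compares the two arguments.

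**TABLE I.** Comparison with the original proof.

| | Proof in [1] | This paper |
|---|---|---|
| Estimates | four Poisson approximations | two union bounds |
| Overlap of matching rows | taken to be one index | no assumption |
| Range | $N\to\infty$ | all $1\le K<N$ |
| Constants | unspecified | explicit |

## II. Related work

Zhang and Pfister [2] identified sudo-decoding as a case of the verification decoding of Luby and Mitzenmacher [3]. They analyze LDPC ensembles by density evolution and stopping sets. Vukobratović and Pižurica [4] apply AND-OR tree analysis to sudocodes. These methods track the iterations of the decoder at a fixed sparsity rate as $N\to\infty$. We seek only the order of $M$, uniformly in $K$ and $N$.

The closest ideas come from group testing. Our treatment of zero coefficients is the standard analysis of the COMP decoder, as given for Bernoulli matrices by Chan et al. [5]. Clearing zeros first and then reading a lone survivor from a test is the Definite Defectives (DD) algorithm of Aldridge, Baldassini, and Johnson [6]. Their analysis works with the distribution of the number of uncleared zeros. Approximate recovery by COMP and DD is treated in [7, Sec. 5.1] and [8].

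Li and Zhang [9] use the event that we call isolation, for both zero and non-zero coefficients. Their sparse matrix has Gaussian weights, so a tie identifies its own coordinate and the overlap problem does not arise.

Revealing randomness in two independent rounds is a standard device for random graphs [10]. Our contribution is to combine it with the DD idea, so that the theorem of [1] follows from the isolation probability alone.

## III. Sudocodes

We recall the scheme of [1].

### A. Setup

Fix $x\in\mathbb{R}^N$ with support $\Omega$ of size $K$, where $1\le K<N$. As in [1], we assume throughout that $x$ has *distinct subset sums*: the numbers $\sum_{i\in A}x_i$ are different for different $A\subseteq\Omega$. In [1] these sums are separated by more than a given tolerance. The decoder compares only subset sums, so agreement within that tolerance is the same as equality.

### B. Sudo-encoding

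We identify the rows of $\Phi$ with their supports $R_1,\dots,R_M$. These are independent, uniformly random $L$-element subsets of $\{1,\dots,N\}$, and $y(j)=\sum_{i\in R_j}x_i$. All probabilities refer to the choice of the rows.

### C. Sudo-decoding

An index is *resolved* once the decoder has assigned its coefficient a value. Phase 1 takes the measurements in order. It deletes the resolved indices from $R_j$ and subtracts their values from $y(j)$, leaving a set $R_j^*$ and a value $y^*(j)$.

**Case 1:** If $y^*(j)=0$, every index in $R_j^*$ is resolved as zero.

**Case 2:** If $y^*(j)\ne0$, the decoder looks for a stored pair $(R_k^*,y^*(k))$ with the same value. If there is one, the indices in exactly one of $R_j^*$ and $R_k^*$ are resolved as zero. If also $R_j^*\cap R_k^*=\{i\}$, then $i$ is resolved with value $y^*(j)$. Match or not, the new pair is then stored.

The decoder of [1] also reduces the stored pairs as indices are resolved, and applies the rules to them again. This is the *avalanche*. Our bounds on $M$ hold with or without it.

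The decoder never errs. Indeed, as long as earlier assignments are correct, each value is the sum of $x$ over its set. A value therefore vanishes exactly when its set misses $\Omega$, and two values agree exactly when their sets contain the same elements of $\Omega$. So the next assignment is correct too.

In [1], a second phase finds the last $O(K^{1/3})$ coefficients by matrix inversion. We simply let Phase 1 process all $M$ measurements.

## IV. Analysis of Sudo-Decoding

### A. Choice of L

Take $L=\lceil N/(2K)\rceil$, so that $2K(L-1)\le N-1$ and $KL\le N$.

Say that a row *isolates* an index $i$ if it contains $i$ and misses $\Omega\setminus\{i\}$. Here $x_i$ may be zero or non-zero. A row contains $i$ with probability $L/N$. Given this, it contains any other specified index with probability $(L-1)/(N-1)$. A union bound over $\Omega\setminus\{i\}$ gives

$$
\Pr(\text{a given row isolates } i)\ \ge\ \frac LN\left(1-K\,\frac{L-1}{N-1}\right)\ \ge\ \frac1{4K}. \tag{1}
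$$

### B. Number of measurements M

The following is Theorem 1 of [1], with explicit constants.

**Theorem 1:** *Let $x$ have distinct subset sums, let $L=\lceil N/(2K)\rceil$, and let $M$ be even. The number $u$ of indices left unresolved by Phase 1 satisfies*

$$
\mathbb{E}\,u\le 2Ne^{-M/(8K)}.
$$

*Hence, for $\epsilon,\delta\in(0,1)$ and $M\ge 8K\ln\frac{2}{\epsilon\delta}$, Phase 1 reconstructs at least $N(1-\epsilon)$ coefficients exactly, with probability at least $1-\delta$.*

*Proof:* Split the rows into a first and a second half. By (1), each half fails to isolate a given index with probability at most $(1-\frac1{4K})^{M/2}\le q$, where $q=e^{-M/(8K)}$. Call an index *covered* if some row of the first half isolates it. A covered index outside $\Omega$ is resolved during the first half, by Case 1 if not earlier.

For $i\in\Omega$, let $R$ be the first row of the second half that isolates $i$. If $R$ exists and all its $L$ indices are covered, then $i$ gets resolved. For suppose that $i$ is still unresolved when $R$ arrives. Then $R$ reduces to $\{i\}$ with value $x_i$, and the row that covered $i$ is stored with the same value. Every stored set with this value contains $i$, so Case 2 resolves $i$.

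The row $R$ fails to exist with probability at most $q$. It depends only on the second half, so it contains an uncovered index with probability at most $Lq$. Summing over all indices,

$$
\mathbb{E}\,u\ \le\ (N-K)\,q+K(q+Lq)\ =\ (N+KL)\,q\ \le\ 2Nq .
$$

The last assertion is Markov's inequality. □

For $\epsilon\le1/2$, taking $\delta$ to be a constant or a fixed power of $\epsilon$ gives $M=O(K\log(1/\epsilon))$. Since $\Pr(u\ge1)\le\mathbb{E}\,u$, we also obtain Corollary 1 of [1], with no coefficients left for Phase 2.

**Corollary 1:** *In the setting of Theorem 1, if $M\ge 8K\ln(2N/\delta)$, then Phase 1 reconstructs all of $x$ with probability at least $1-\delta$. In particular, $M=O(K\log N)$ measurements suffice with probability at least $1-1/N$.*

### C. Computational complexity

Let $M=O(K\log N)$.

**Encoding complexity:** The encoder performs at most $ML\le MN/K=O(N\log N)$ additions.

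**Decoding complexity:** Our proof does not use the avalanche, so the stored pairs need never be updated. Each measurement then causes at most one search and one insertion in a balanced binary search tree, for a worst-case total of $O(M\log M)$. When $K\ge\log N$, as assumed in [1], this is $O(K\log K\log N)$.

The Phase 1 bound in Theorem 2 of [1] counts only tree operations. Reducing a measurement and comparing index sets take a further $O(L)$ steps per measurement. This work cannot in general be absorbed in the tree bound, since the decoder visits every index that it resolves. We therefore state the two costs separately.

**Theorem 2:** *Let $L=\lceil N/(2K)\rceil$, $M=O(K\log N)$, and $K\ge\log N$. Encoding takes $O(N\log N)$ operations. In the worst case, Phase 1 without the avalanche spends $O(K\log K\log N)$ operations on the search tree and $O(N\log N)$ on all other work.*

## V. Discussion

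We close with three remarks, none of which is needed for the proofs above.

**Other row weights.** The constant in our choice of $L$ is a convenience. Suppose $K\le N/2$ and $L=cN/K\le N/4$. Given that a row contains $i$, it misses $\Omega\setminus\{i\}$ with probability at least

$$
\prod_{t=1}^{K}\Big(1-\frac{L-1}{N-t}\Big)\ \ge\ \Big(1-\frac{2L}{N}\Big)^K\ \ge\ 16^{-c},
$$

because $1-s\ge4^{-s}$ on $[0,1/2]$. The same proof then gives $\mathbb{E}\,u\le(1+c)N\exp(-c\,16^{-c}M/(2K))$. Thus every fixed $c>0$ yields $M=O(K\log(1/\epsilon))$ in this range.

**Sharpness.** An index that lies in no row is never resolved, an obstruction noted in [2]. For $K\ge2$ and $L\le N/K$, this gives $\mathbb{E}\,u\ge N(1-1/K)^M\ge N4^{-M/K}$. The exponent in Theorem 1 therefore has the right order, even with the avalanche.

**High probability for fixed $\epsilon$.** In the setting of Theorem 1, a constant number of measurements per non-zero coefficient already gives a failure probability that is exponentially small in $K$. We use McDiarmid's inequality [11]: if a function of $m$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $s>0$ with probability at most $\exp(-2s^2/(mb^2))$.

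Take $M=2\lceil4K\ln(6/\epsilon)\rceil$, so that $q\le\epsilon/6$. Let $B$ be the set of uncovered indices. Let $D$ be the set of $i\in\Omega$ for which no row of the second half isolates $i$ and misses $B$. The proof of Theorem 1 shows that $u\le|B|+|D|$ and $\mathbb{E}|B|\le Nq$. The first row of the second half that isolates $i\in\Omega$ contains a given index outside $\Omega$ with probability $(L-1)/(N-K)\le1/K$. Hence, given the first half, $|D|$ has mean at most $Kq+|B|$.

Changing one row of the first half changes $|B|$ by at most $L\le N/K$. Changing one row of the second half changes $|D|$ by at most $1$. Apply the inequality to $|B|$, and conditionally to $|D|$, with $m=M/2$, $b=N/K$, and $s=\epsilon N/6$. We obtain $|B|\le\epsilon N/3$ and $|D|\le2\epsilon N/3$, and so $u\le\epsilon N$, except with probability at most $2\exp(-\epsilon^2K^2/(9M))$.
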